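# Analyticity, Disagreement Coefficient, and the Label Complexity of Smooth Closed Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (2011) bounded the disagreement coefficient of classifiers whose boundary is the graph of a smooth function. He suggested that the bounds may carry over to Dudley's class, where the boundary is a smooth image of the sphere. We show that they do not, even for embedded boundaries, the uniform distribution and a round ball as the target, once the norm bound defining the class exceeds a constant. In this setting the coefficient is $\Theta(1/\varepsilon)$ for every finite order of smoothness above one. For Wang's infinitely smooth functions it is $\exp\big(\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)\big)$ rather than polylogarithmic. Among Denjoy–Carleman classes there are three exact thresholds: the coefficient is $\varepsilon^{-o(1)}$ only for entire classes, polynomially smaller than $1/\varepsilon$ only for analytic classes, and $o(1/\varepsilon)$ only for quasianalytic classes. Under Tsybakov noise with exponent $1<\kappa<2$ we prove corresponding lower bounds for all active learning algorithms, with upper bounds of the same form on problems whose Bayes classifier is the ball.

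**Keywords:** active learning, disagreement coefficient, label complexity, Dudley's class, quasianalytic function

## 1. Introduction

An active learner saves labels by ignoring the regions in which the target is already determined. For a threshold on a line, only a small neighborhood of the current estimate remains in doubt. For an interval, a short positive piece can hide anywhere, and ruling it out takes $\Omega(1/\varepsilon)$ labels (Dasgupta, 2005). The disagreement coefficient $\theta(\varepsilon)$ of Hanneke (2007) locates a problem between these extremes.

Wang (2011) showed that smooth boundaries are on the favorable side, provided that they are graphs of functions of $d$ variables. Under the uniform distribution he obtained $\theta(\varepsilon)=O(\varepsilon^{-d/(\alpha+d)})$ for smoothness of order $\alpha>d$, and $\theta(\varepsilon)=O(\log^{2d}\frac1\varepsilon)$ when all derivatives have a common bound. A graph cannot describe a set as simple as a ball. His paper ends by suggesting an extension to the intrinsically smooth boundaries of Dudley (1974, 1999), which are smooth images of the sphere. This is plausible, since the two classes have the same entropy exponent $d/\alpha$.

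We determine how much of this extension survives when the target is a ball, the distribution is uniform and the norm bound is large enough. The obstruction is a *flap*. A surface can fold over itself so that three sheets run along part of the sphere. Two of them can then be lifted together with almost no change in the enclosed set.

With cutoff functions, a flap can be lifted to a constant height, as the interval example would suggest. The main work concerns classes that contain no cutoff functions, such as Wang's infinitely smooth class. There the flap cannot move without disturbing the rest of the surface, and its height is governed by the instability of analytic continuation. We bound this height from both sides (Theorems 5 and 6). We then show that Tsybakov noise with $1<\kappa<2$ conceals the disturbance, so that every algorithm has to search for flaps (Theorem 9).

### 1.1 Related Works

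For graphs, Castro and Nowak (2008) found the minimax rates under a geometric noise condition, and Locatelli et al. (2018) attained them adaptively. Friedman (2009) and Mahalanabis (2011) bounded the disagreement coefficient of regular finite-dimensional families. Hanneke and Yang (2015) gave distribution-free minimax bounds for VC classes. We know of no earlier bounds on the disagreement coefficient of Dudley's class.

The idea of hiding one of many small sets is from Dasgupta (2005). Our label complexity is a version of the verifiable complexity of Balcan et al. (2010). The analytic tool in our upper bounds is the classical propagation of smallness by Taylor expansion and the Remez inequality (see Vessella, 1999; Nazarov et al., 2004). The loss of a power of the accuracy in analytic continuation is also well known (Demanet and Townsend, 2019; Trefethen, 2020). Our contribution is to realize this loss by embedded surfaces and to convert it into label requests.

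## 2. Background

Throughout, $d\ge1$, $\mathcal X=[-2,2]^{d+1}$, and the marginal $P$ is uniform on $\mathcal X$. Let $S$ be the unit sphere, with normalized surface measure $\sigma$. The target $h^*$ equals $+1$ on the open unit ball and $-1$ elsewhere. We write points as $x=(1+s)z$ with $z\in S$, and put
$$L(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
The letters $c,K$ denote positive constants that may change from line to line. They may depend on $d$, the function class and the noise parameters.

**Definition 1** *For a hypothesis space $\mathcal H$, let $B(h^*,r)=\{h\in\mathcal H:P(h\ne h^*)\le r\}$. Let $DIS(V)$ be the set of points on which two members of $V$ differ. The disagreement coefficient is*
$$\theta(\varepsilon)=\sup_{r\ge\varepsilon}\frac{P\big(DIS(B(h^*,r))\big)}{r}.$$

Clearly $\theta(\varepsilon)\le1/\varepsilon$. Let $\eta(x)=\Pr(Y=1\mid X=x)$. Denote by $\mathcal P_\kappa$ the distributions with marginal $P$ whose Bayes classifier is in $\mathcal H$ and which satisfy Tsybakov's condition
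$$P\big(|\eta-\tfrac12|\le t\big)\le c_0\,t^{1/(\kappa-1)}\qquad(t>0).$$
Here $c_0$ is fixed and sufficiently large in terms of $d$ and $\kappa$.

An algorithm receives an unlimited i.i.d. pool, requests labels sequentially, decides when to stop, and may output any classifier. It is *$\varepsilon$-correct* if, on each member of $\mathcal P_\kappa$, it returns a classifier of excess error at most $\varepsilon$ with probability at least $9/10$.

**Definition 2** *The label complexity at the ball, $\Lambda(\varepsilon)$, is the least $m$ for which some $\varepsilon$-correct algorithm has the following property. On each member of $\mathcal P_\kappa$ with Bayes classifier $h^*$, it stops within $m$ requests with probability at least $9/10$.*

A lower bound on $\Lambda$ is in particular a minimax lower bound.

We use three classical facts. See Nazarov et al. (2004) for the first two, and Hörmander (1983, Theorem 1.3.5) for the third.

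- **Remez inequality.** If $p$ is a polynomial of degree at most $n$ and $E$ is a measurable subset of an interval $I$, then $\sup_I|p|\le(4|I|/|E|)^n\sup_E|p|$.
- **Denjoy–Carleman theorem.** Let $(M_k)$ be log-convex with $\sum M_{k-1}/M_k=\infty$. If $|g^{(k)}|\le K^{k+1}M_k$ on an interval for all $k$, and $g$ vanishes to infinite order at a point, then $g\equiv0$.
- **Cutoff functions.** If $a_0\ge a_1\ge\dots>0$ have finite sum $a$, there is a smooth probability density supported in $[0,a]$ whose $k$th derivative is bounded by $2^k/(a_0\cdots a_k)$.

## 3. Main Results

Section 3.1 defines the hypothesis spaces. Section 3.2 states the theorems and derives them from four lemmas, which are proved in Section 4.

### 3.1 Smoothness

Functions are defined on $Q=[-1,1]^{d+1}$. As in Wang (2011), $F_C^\alpha$ is the ball of radius $C$ in the Hölder norm of order $\alpha$, and $F_C^\infty=\bigcap_{\alpha>0}F_C^\alpha$. When we use $F_C^\alpha$ by itself, we assume $1<\alpha<\infty$. The following classes lie in between.

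**Definition 3 (Denjoy–Carleman Classes)** *Let $M_0=1$ and $M_k=\mu_1\cdots\mu_k$, where $1\le\mu_1\le\mu_2\le\cdots$. Put*
$$\|f\|_M=\sup_{\mathbf k}\frac{\sup_Q|D^{\mathbf k}f|}{M_{|\mathbf k|}},\qquad F_C^M=\{f:\|f\|_M\le C\},\qquad \ell=\limsup_{k\to\infty}\frac{M_k^{1/k}}{k}.$$
*We call $M$ entire if $\ell=0$, analytic if $\ell<\infty$, and quasianalytic if $\sum1/\mu_k=\infty$.*

Each property implies the next. The choices $\mu_k=1$, $k$, $k\log(e+k)$ and $k^2$ illustrate the four possible cases.

For $M\equiv1$ we have $F_C^\infty\subset F_C^M\subset F_{KC}^\infty$, with $K$ depending only on $d$. Both $\theta$ and $\Lambda$ increase with the class, so we may treat $F_C^\infty$ as the case $M\equiv1$.

**Definition 4 (Smooth Closed Boundaries)** *Let $F$ be one of these classes. Suppose that $\gamma\in F^{d+1}$ restricts to a $C^1$ embedding of $S$ in $\mathcal X$. Let $h_\gamma$ equal $+1$ exactly on the bounded component of $\mathbb R^{d+1}\setminus\gamma(S)$. The hypothesis space $\mathcal H$ consists of all such $h_\gamma$.*

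Dudley does not require $\gamma$ to be injective. Requiring it strengthens our lower bounds. Our upper bounds use only that $h_\gamma$ is constant on the components of the complement of $\gamma(S)$, so they hold without it.

**From now on we assume $C\ge C_0$, where $C_0$ depends only on $d$.**

### 3.2 Disagreement Coefficient

We begin with the two kinds of smoothness considered by Wang.

**Theorem 5** *Let the marginal be uniform, the target be the ball, and $C\ge C_0$.*

*(a) If $F=F_C^\alpha$, then $\theta(\varepsilon)=\Theta(1/\varepsilon)$.*

*(b) If $F=F_C^\infty$, then $\log\theta(\varepsilon)=\Theta(L(\varepsilon))$.*

Thus neither Theorem 9 nor Theorem 10 of Wang (2011) extends to closed boundaries. The next theorem locates the transitions between (a) and (b).

**Theorem 6** *In the same setting let $F=F_C^M$, and put $\vartheta=\limsup_{\varepsilon\to0}\log\theta(\varepsilon)/\log(1/\varepsilon)$.*

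*(a) $\vartheta=0$ if and only if $M$ is entire.*

*(b) $\vartheta<1$ if and only if $M$ is analytic.*

*(c) $\theta(\varepsilon)=o(1/\varepsilon)$ if $M$ is quasianalytic, and $\theta(\varepsilon)=\Theta(1/\varepsilon)$ otherwise.*

The lower bounds come from flaps. In Section 4.1 we fix a spherical cap $O\subset S$. Call a pair $(\delta,H)$ with $0<100\delta\le H\le1/8$ *attainable* if the following holds. There is a continuous $A:S\to[0,1]$ with $A\ge1/2$ on $O$, and for all $a,w\in[0,H]$ there is $h_{a,w}\in\mathcal H$ such that:

**(F1)** If $h_{a,w}\ne h^*$ at $(1+s)z$, then $|s|\le5\delta$ or $aA(z)-5\delta\le s\le(a+w)A(z)+5\delta$.

**(F2)** If $z\in O$ and $aA(z)+5\delta<s<(a+w)A(z)-5\delta$, then $h_{a,w}\neq h^*$ at $(1+s)z$.

So $h_{a,w}$ has a flap of thickness about $w$ at height about $a$, and otherwise follows the ball to within $5\delta$.

**Lemma 7** *There is a constant $K_*\ge1$, depending only on $d$, such that the following pairs are attainable whenever they satisfy $0<100\delta\le H\le1/8$.*

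*(a) If $F=F_C^\alpha$, or $M$ is not quasianalytic: all pairs with $H\le H_*$, where $H_*>0$ is a constant.*

*(b) For every $M$ and integer $n\geq1$: the pair $(e^{-n}H,H)$, if $H\le(K_*n)^{-K_*n}$.*

*(c) If $\ell>0$ and $\nu>K_*/\ell$, with $K_*/\infty=0$: the pair $(e^{-(\nu+1)n},e^{-\nu n})$, for infinitely many integers $n$.*

For the upper bounds, call $\gamma\in F^{d+1}$ *$\delta$-anchored* if
$$\sigma\{z\in S:\operatorname{dist}(z,\gamma(S))\le\delta\}\ge1/2.$$
Let $U(\delta)$ be the supremum of $\min\{1,\big||\gamma(\xi)|-1\big|\}$ over all $\xi\in S$ and all $\delta$-anchored $\gamma$. This is a nondecreasing function of $\delta$.

**Lemma 8** *As $\delta\to0$:*

*(a) $U(\delta)\le\delta^{1-o(1)}$ if $M$ is entire, and $U(\delta)\le\delta e^{KL(\delta)}$ if $M\equiv1$;*

*(b) $U(\delta)\le K\delta^{c}$ if $M$ is analytic;*

*(c) $U(\delta)\to0$ if $M$ is quasianalytic.*

**Proof of Theorems 5 and 6** Let $(\delta,H)$ be attainable and take $w=40\delta$. By (F1), every $h_{a,w}$ lies in $B(h^*,K\delta)$. Given $z\in O$ and $6\delta\le s\le H/2$, choose $a=(s-6\delta)/A(z)$. By (F2), $h_{a,w}\ne h^*$ at $(1+s)z$. These points have probability at least $cH$, so
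$$\theta(\delta)\ge cH/\delta. \tag{1}$$

Lemma 7(a) now gives the two $\Omega(1/\varepsilon)$ bounds. Next, for a small constant $c$ and all small $\varepsilon$,
$$n=\lfloor cL(\varepsilon)\rfloor\quad\text{satisfies}\quad\max\{e^n,(K_*n)^{K_*n}\}\le\varepsilon^{-1/4}. \tag{2}$$
By Lemma 7(b), $(\varepsilon,e^n\varepsilon)$ is attainable. Hence $\theta(\varepsilon)\ge ce^n$ for every $M$. Finally, Lemma 7(c) and (1) give $\vartheta\ge1/(1+\nu)$. Thus $\vartheta>0$ if $\ell>0$, and $\vartheta=1$ if $\ell=\infty$.

For the upper bounds, let $r$ be small and $h_\gamma\in B(h^*,r)$. If $\operatorname{dist}(z,\gamma(S))>\delta$, then $h_\gamma$ is constant on the segment $\{(1+s)z:|s|\le\delta\}$, and so differs from $h^*$ on half of it. Such $z$ therefore have measure at most $Kr/\delta$. It follows that $\gamma$ is $\delta$-anchored when $\delta$ is a large constant multiple of $r$.

Suppose $U(\delta)\le1/2$. The complement in $\mathcal X$ of the shell $\{|s|\le U(\delta)\}$ has two components. Each misses $\gamma(S)$ and has probability at least $c>r$, so $h_\gamma=h^*$ on both. Consequently
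$$P\big(DIS(B(h^*,r))\big)\le K\,U(Kr). \tag{3}$$
This also holds trivially if $U(\delta)>1/2$.

Parts (a) and (b) of Lemma 8 give the upper bounds in Theorem 5(b) and Theorem 6(a),(b). Splitting the supremum in Definition 1 at $r=\sqrt\varepsilon$ gives $\varepsilon\theta(\varepsilon)\le KU(K\sqrt\varepsilon)+\sqrt\varepsilon$. With Lemma 8(c), this finishes the proof. ■

#### 3.2.1 Label Complexity for Closed Boundaries

A large disagreement coefficient does not by itself make a problem hard. An analytic flap leaves a trace on the rest of the boundary, and an algorithm might measure that trace instead of searching. The next theorem shows that, under noise, this cannot recover the rate $\varepsilon^{-(2-2/\kappa)}$ of learning a threshold.

**Theorem 9** *In the setting of Theorem 5, let $1<\kappa<2$. The following hold as $\varepsilon\to0$.*

*(a) If $F=F_C^\alpha$, or $F=F_C^M$ with $M$ not quasianalytic, then*
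$$c\,\varepsilon^{-1}\le\Lambda(\varepsilon)\le K\varepsilon^{-1}\log^3(1/\varepsilon).$$

*(b) If $F=F_C^\infty$, then $\Lambda(\varepsilon)=\varepsilon^{-(2-2/\kappa)}\exp\big(\Theta(L(\varepsilon))\big)$.*

*(c) Let $F=F_C^M$ and $\lambda=\limsup_{\varepsilon\to0}\log\Lambda(\varepsilon)/\log(1/\varepsilon)$. If $M$ is entire, then $\lambda=2-2/\kappa$. If $M$ is analytic but not entire, then $2-2/\kappa<\lambda<1$. In all other cases $\lambda=1$.*

The proof rests on two more lemmas, both for $1<\kappa<2$.

**Lemma 10** *If $(\delta,H)$ is attainable and $H\delta^{\kappa-1}\le\varepsilon\le cH^\kappa$, then $\Lambda(\varepsilon)\ge cH^{2-\kappa}/\varepsilon$.*

**Lemma 11** *For all sufficiently small $\delta$ and $\varepsilon$,*
$$\Lambda(\varepsilon)\le K\delta^{2-2\kappa}+K\,U(\delta)^{2-\kappa}\,\varepsilon^{-1}\log^3(1/\varepsilon).$$

**Proof of Theorem 9** Lemma 11 with a fixed $\delta$ gives the upper bound in (a), and also $\lambda\le1$ for every $M$. With $\delta=\varepsilon^{1/\kappa}$ and Lemma 8(a), it gives the upper bounds in (b) and in the entire case. With $\delta=\sqrt\varepsilon$ and Lemma 8(b), it gives $\lambda<1$ in the analytic case.

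For the lower bound in (a), apply Lemma 10 with $H$ constant and $\delta$ sufficiently small.

Next take $n$ as in (2), and set $H=\varepsilon^{1/\kappa}e^{n(\kappa-1)/\kappa}$ and $\delta=e^{-n}H$. Since $H\le\varepsilon^{1/4}$, the pair is attainable by Lemma 7(b). Also $H\delta^{\kappa-1}=\varepsilon=o(H^\kappa)$. So for every $M$,
$$\Lambda(\varepsilon)\ge c\,\varepsilon^{-(2-2/\kappa)}\,e^{n(\kappa-1)(2-\kappa)/\kappa}.$$
This settles (b) and the entire case.

If $\ell>0$, use the pairs of Lemma 7(c) with $\varepsilon=H\delta^{\kappa-1}=e^{-(\nu\kappa+\kappa-1)n}$. Lemma 10 yields
$$\lambda\ge1-\frac{\nu(2-\kappa)}{\nu\kappa+\kappa-1}>2-\frac2\kappa .$$
If $\ell=\infty$, we may let $\nu\to0$ and obtain $\lambda\ge1$. ■

### 3.3 Discussion

For graphs, every Denjoy–Carleman ball lies in a Hölder ball of each order. Wang's results therefore give $\theta(\varepsilon)\le\varepsilon^{-o(1)}$ and at most $\varepsilon^{-(2-2/\kappa)-o(1)}$ labels for every $M$, and none of our thresholds appears. The reason is that the distance between two graph classifiers controls the displacement of the whole boundary in $L_1$. For a parametrized surface it controls only the sheets that are not paired off, and the rest must be reached by extrapolation.

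For smoothness of order $\alpha$, Wang's label bound has exponent
$$2-\frac1\kappa\Big(2-\frac d\alpha-\frac d{\alpha+d}\Big).$$
This is below $1$ when $1<\kappa<2-d/\alpha-d/(\alpha+d)$. In that range, Theorem 9(a) shows that no algorithm attains it for closed boundaries. All targets used in the proof agree with the ball outside $\{1/2\le|x|\le3/2\}$, so the lower bounds survive a promise that the target has this form.

The results have three limitations. The upper bounds concern the ball and are not minimax bounds over all targets. The lower bounds remain below the passive rate, so they do not say that active learning is useless. Finally, our surfaces have sheets that come arbitrarily close together, so we make no claim about classes with a uniform lower bound on the reach.

## 4. Proofs of the Lemmas: Flaps and Propagation of Smallness

We first record a standard estimate for compositions.

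**Lemma 12** *Let $\psi$ be a map with real entire components. Suppose that $\|\psi(\zeta)-\psi(\xi)\|_1\le A_0$ on the complex polydisc of radius $1$ about a real point $\xi$, where $A_0\ge1$. If for each $j$ the derivatives of order $j$ of a smooth function $f$ are bounded by $b_j$ at $\psi(\xi)$, then for $|\mathbf k|=k$,*
$$|D^{\mathbf k}(f\circ\psi)(\xi)|\le(2A_0)^k\,k!\,\max_{j\le k}\frac{b_j}{j!}.$$

**Proof** The left side is unchanged if $f$ is replaced by its Taylor polynomial of degree $k$ at $\psi(\xi)$. The composition is then entire, and bounded on the polydisc by $\sum_{j\le k}b_jA_0^j/j!$. Apply Cauchy's estimate and $k+1\le2^k$. ■

### 4.1 Proof of Lemma 7

In this proof $K$ depends only on $d$.

**Step 1: folding the sphere.** Put $u(\xi)=(\xi_1-\xi_2)/\sqrt2$, $v(\xi)=(\xi_1+\xi_2)/\sqrt2$ and $b=4/3$. Let $\mathrm{Rot}_\varphi$ be the rotation by the angle $\varphi$ in the first two coordinates. Define
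$$\Phi(\xi)=\mathrm{Rot}_{-bv(\xi)}\,\xi .$$
This map sends $S$ to $S$. Its components $\Phi^l$ are sums of linear functions multiplied by $1$, $\cos bv$ or $\sin bv$. Since $b/\sqrt2<0.95$, on $Q$ we have
$$|D^{\mathbf k}\Phi^l|+|D^{\mathbf k}(v\Phi^l)|\le K\,(0.95)^{|\mathbf k|}. \tag{4}$$

The map $\iota(\xi)=(\Phi(\xi),v(\xi))$ embeds $S$ in $S\times\mathbb R$, because it has the smooth left inverse $(z,t)\mapsto\mathrm{Rot}_{bt}z$. Its image is the zero set of
$$G(z,t)=t-v(\mathrm{Rot}_{bt}z)=t-v(z)\cos bt-u(z)\sin bt .$$
Note that $G(z,-2)<0<G(z,2)$.

At the point of $S$ with $(u,v)=(1,0)$ we have $G(z,3/4)=3/4-\sin1<0$. By continuity, there are a nearby cap $O$ and a number $0<\tau\le1/4$ such that
$$v(z)\le-5\tau\ \text{ and }\ G(z,t)<0\qquad\text{for }z\in O,\ |t-3/4|\le\tau. \tag{5}$$
Since $G(z,0)=-v(z)$ and $|\partial_tG|\le7/3$, we also have
$$G(z,t)>0\qquad\text{for }v(z)\le-3\tau,\ |t|\le\tau. \tag{6}$$

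**Step 2: lifting the flap.** Suppose that $\chi:\mathbb R\to[0,1]$ is smooth and nondecreasing, with
$$\chi(-\tau)\le\delta/H,\qquad\chi(\tau)\ge1-\delta/H. \tag{7}$$
Put $A(z)=\chi(-v(z)-4\tau)$. By (5), $A\ge1/2$ on $O$. With $t_0=0$ and $t_1=3/4$, define
$$f_i(\xi)=A(\Phi(\xi))\,\chi(v(\xi)-t_i),\qquad i=0,1.$$
Suppose also that $p_0,p_1$ are smooth functions with
$$|p_i-f_i|\le\frac{\delta}{4H},\qquad|\nabla(p_i-f_i)|\le\frac\delta{4H}\qquad\text{on }Q. \tag{8}$$
We claim that
$$\gamma=(1+\delta v+ap_0+wp_1)\,\Phi \tag{9}$$
embeds $S$ in $\mathcal X$, and that $h_{a,w}=h_\gamma$ satisfies (F1) and (F2).

Let $E=a(p_0-f_0)+w(p_1-f_1)$. Then $|E|$ and $|\nabla E|$ are at most $\delta/2$. On $S\times[-2,2]$ define
$$\bar R(z,t)=A(z)\big[a\chi(t)+w\chi(t-\tfrac34)\big],\qquad R(z,t)=\bar R(z,t)+\delta t+E(\mathrm{Rot}_{bt}z).$$
We have $|R-\bar R|\le3\delta$, $|R|<1/2$ and $\partial_tR\ge\delta-b\delta/2>0$. Therefore $\Psi(z,t)=(1+R(z,t))z$ is a diffeomorphism onto a shell, and $\gamma|_S=\Psi\circ\iota$ is an embedding.

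The complement of $\gamma(S)$ is the disjoint union of two nonempty open sets:
$$\Omega=\{(1+s)z:-1\le s\le R(z,-2)\}\cup\Psi(\{G<0\}),$$
$$\Omega'=\{(1+s)z:s\ge R(z,2)\}\cup\Psi(\{G>0\}).$$
By the Jordan–Brouwer theorem, $\Omega$ is the bounded component.

To check (F1), observe from (7) that
$$0\le\bar R(z,t)\le2\delta\qquad\text{if }v(z)\ge-3\tau\text{ or }t\le-\tau. \tag{10}$$
In particular $|R(z,-2)|\le5\delta$, so points with $s<-5\delta$ lie in both $\Omega$ and the ball. A point of $\Omega$ with $s>5\delta$ has $s=R(z,t)$ for some $t$ with $G(z,t)<0$ and $\bar R(z,t)>2\delta$. By (10), $v(z)<-3\tau$ and $t>-\tau$. Then (6) forces $t>\tau$. Thus $aA(z)-\delta\le\bar R(z,t)\le(a+w)A(z)$, which gives (F1).

To check (F2), note that
$$R(z,\tfrac34-\tau)\le aA(z)+4\delta,\qquad R(z,\tfrac34+\tau)\ge(a+w)A(z)-5\delta .$$
By (5), the points in (F2) therefore belong to $\Omega$. They lie outside the ball.

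It remains to choose $\chi,p_0,p_1$ so that the components of (9) belong to $F$. By (4), the components of $(1+\delta v)\Phi$ have norm at most $K$ in every class considered. So it suffices to arrange that $Hp_i\Phi^l$ has norm at most $K$. This determines $C_0$.

**Step 3: proof of (a).** Take $\chi$ with $\chi(-\tau)=0$ and $\chi(\tau)=1$, and let $p_i=f_i$. Then (7) and (8) hold for every $\delta$. If the functions $f_i\Phi^l$ have finite norm, a small $H_*$ completes the proof. For $F_C^\alpha$ this is automatic.

Suppose $\sum1/\mu_k<\infty$, and let $0<\beta<1$. Use the cutoff theorem with $a_j=\min\{a_*,2/(\beta\mu_{j+1})\}$, where $a_*$ is so small that $\sum a_j\le2\tau$. Integrating and translating the density gives such a $\chi$ with $|\chi^{(j)}|\le K_{\beta,M}\,\beta^jM_j$.

Now $f_i\Phi^l$ is the composition of $(y_1,y_2,y_3)\mapsto\chi(y_1)\chi(y_2)y_3$ with a fixed entire map. Log-convexity gives $M_jM_{j'}\le M_{j+j'}$. By Lemma 12, the derivatives of order $k$ of $f_i\Phi^l$ are therefore at most
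$$K'_{\beta,M}\,(2A_0)^k\,k!\,\max_{j\le k}\beta^jM_j/j!,$$
where $A_0$ does not depend on $\beta$. Since $1/\mu_j$ is nonincreasing and summable, $\mu_j/j\to\infty$. Hence $\beta^jM_j/j!$ is eventually increasing, and the maximum is at most a constant times $\beta^kM_k/k!$. Taking $\beta=1/(2A_0)$ makes the norm finite.

**Step 4: proof of (b).** Let $\delta=e^{-n}H$ and $m=n/\tau^2$. Take
$$\chi(t)=\sqrt{m/\pi}\int_{-\infty}^te^{-my^2}dy .$$
This satisfies (7). It is entire, and shifting the contour gives $|\chi(t)|\le e^{m(\operatorname{Im}t)^2}$. The arguments of $\chi$ in $f_i$ are fixed entire functions that are real at real points. So there is $K_1=K_1(d)$ with
$$|f_i(\zeta)|\le\exp\big(K_1n\|\operatorname{Im}\zeta\|_\infty^2\big)\qquad\text{for }\|\zeta\|_\infty\le4.$$

Let $p_i$ be the Taylor polynomial of $f_i$ at $0$ of total degree $N=K_2n$. Here $K_2\ge K_1$ is a large integer depending only on $d$. Cauchy's estimate for the homogeneous terms gives
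$$|f_i(\zeta)-p_i(\zeta)|\le e^{16K_1n}2^{-N}\le\frac{e^{-n}}{4(d+1)}\qquad\text{for }\|\zeta\|_\infty\le2.$$
A further application of Cauchy's estimate gives (8).

On the same polydisc, $|p_i(\zeta)|\le2\exp(K_1n\|\operatorname{Im}\zeta\|_\infty^2)$. For $1\le|\mathbf j|=j\le N$, apply Cauchy's estimate with radius $j/N$ about a point of $Q$:
$$|D^{\mathbf j}p_i|\le2\,j!\,(N/j)^j\exp(K_1nj^2/N^2)\le2(eN)^j .$$
By (4), Leibniz's rule and the binomial theorem, for $|\mathbf k|=k$,
$$|D^{\mathbf k}(p_i\Phi^l)|\le K\sum_{j\le\min(k,N)}\binom kj(eN)^j(0.95)^{k-j}\le K\max_{j\le\min(k,N)}(20eN)^j .$$

Set $K_*=60K_2$. Since $M_k$ is nondecreasing,
$$\|p_i\Phi^l\|_M\le KT_n,\qquad T_n=\max_{0\le j\le K_*n}\frac{(K_*n)^j}{M_j}.$$
Thus $(e^{-n}H,H)$ is attainable whenever $HT_n\le1$. As $T_n\le(K_*n)^{K_*n}$, part (b) follows.

**Step 5: proof of (c).** We must show that $T_n\le e^{\nu n}$ infinitely often. Suppose not. Then the nonnegative nondecreasing function $\omega(y)=\sup_j\log(y^j/M_j)$ satisfies $\omega(y)\ge\nu y/(2K_*)$ for all $y$ beyond some $y_0$. At $y=\mu_k$ the supremum is attained at $j=k$. Hence
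$$M_k=\mu_k^ke^{-\omega(\mu_k)}\le\max\Big\{y_0^k,\Big(\frac{2K_*k}{e\nu}\Big)^k\Big\}.$$
This gives $\ell\le K_*/\nu$, a contradiction. ■

### 4.2 Proof of Lemma 8

Let $\gamma$ be $\delta$-anchored. All maps in $F^{d+1}$ have a common Lipschitz constant $K_3\ge1$. Choose a maximal $\delta/K_3$-separated subset $\xi_1,\dots,\xi_m$ of $\{\xi\in S:||\gamma(\xi)|-1|\le\delta\}$. Every $z\in S$ within $\delta$ of $\gamma(S)$ is within $2\delta$ of some $\gamma(\xi_i)$. Hence $m\ge c\delta^{-d}$.

The open caps of radius $\delta/(2K_3)$ about the $\xi_i$ are disjoint, and $||\gamma|-1|\le2\delta$ on them. Thus $q=|\gamma|^2-1$ satisfies $|q|\le8\delta$ on a subset of $S$ of measure at least $c$.

Fix any $\xi\in S$. Integrating in polar coordinates about $\xi$, we find a unit vector $\xi'\perp\xi$ such that
$$g(t)=q(\xi\cos t+\xi'\sin t)$$
satisfies $|g|\le8\delta$ on a set $E\subset[0,\pi]$ with $|E|\ge c$. Since $||\gamma(\xi)|-1|\le|g(0)|$, it is enough to bound $g$. Leibniz's rule and Lemma 12 give
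$$|g^{(k)}|\le K^{k+1}k!\max_{j\le k}M_j/j!. \tag{11}$$

(a) Let $n$ be the least integer with $(d+1)^nM_n/n!\le\delta$. Then $n=o(\log\frac1\delta)$ if $M$ is entire, and $n=O(L(\delta))$ if $M\equiv1$. Replacing $\gamma$ by its Taylor polynomial of degree $n-1$ at the origin changes $q$ by at most $K\delta$ on $Q$. So $g$ is within $K\delta$ of a trigonometric polynomial of degree at most $2n$.

In the variable $y=\tan(t/2-\pi/4)\in[-1,1]$, this polynomial equals $p(y)/(1+y^2)^{2n}$ with $\deg p\le4n$. The Remez inequality gives $\sup|g|\le K^n\delta$, as required.

(b) Here (11) reads $|g^{(k)}|\le K_4^{k+1}k!$. Put $c_1=\min\{c/\pi,1/2\}$, where $c$ is the lower bound on $|E|$. Suppose that $I$ is an interval with $|I|\le c_1/(8K_4)$, and that $|g|\le\beta\le1$ on a fraction $c_1$ of $I$. Taylor's formula and the Remez inequality give, for every $n\geq1$,
$$\sup_I|g|\le(4/c_1)^n\beta+2K_4\,2^{-n}.$$
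Choosing $n$ with $(8/c_1)^n$ comparable to $1/\beta$ gives $\sup_I|g|\le K\beta^{c}$.

Divide $[0,\pi]$ into a fixed number of equal intervals of length at most $c_1/(16K_4)$. The set $E$ occupies at least a fraction $c_1$ of one of them. Apply the estimate there, and then successively to unions of two adjacent intervals. After a bounded number of steps we have $\sup|g|\le K\delta^c$.

(c) Put $M'_k=\prod_{j\le k}\max\{\mu_j,j\}$. This sequence is log-convex and dominates $M_k$, and $M'_k/k!$ is nondecreasing. So (11) gives $|g^{(k)}|\le K^{k+1}M'_k$. Moreover $M'$ is quasianalytic. This follows from Cauchy's condensation test, since $\sum_i2^i/\mu_{2^i}=\infty$ implies $\sum_i\min\{2^i/\mu_{2^i},1\}=\infty$.

Suppose $U(\delta)\not\to0$. We obtain functions $g_i$ and sets $E_i$ as above, with $\delta_i\to0$ and $|g_i(0)|\ge c$. By the Arzelà–Ascoli theorem, a subsequence converges with all derivatives to a function $g$. The limit obeys the same derivative bounds, and $g(0)\ne0$.

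The limit vanishes on the upper limit of the sets $E_i$ along the subsequence, which has positive measure. It therefore vanishes to infinite order at an accumulation point of that set. This contradicts the Denjoy–Carleman theorem. ■

### 4.3 Proof of Lemma 10

Let $w=K_5\varepsilon H^{1-\kappa}$, where $K_5\ge40$ is a large constant. If the constant $c$ in the hypothesis is small enough, then
$$40\delta\le40H(\delta/H)^{\kappa-1}\le w\le H/2.$$
Put $J=\lfloor H/(2w)\rfloor\ge H/(4w)$. Let $h_0=h^*$, and for $1\le j\le J$ let $h_j=h_{a_j,w}$ with $a_j=H/2+jw$.

We use the noise profile of Castro and Nowak (2008) around $S$. For $x=(1+s)z$ put $m(x)=\frac12\min\{1,|s|\}^{\kappa-1}$. Define $\mathcal D_j$ by $2\eta-1=m\,h_j$. Every $\mathcal D_j$ belongs to $\mathcal P_\kappa$ and has Bayes classifier $h_j$.

For $j\ge1$, (F2) shows that $h_j\ne h_0$ on a layer over $O$ of thickness at least $w/4$, in which $s\ge H/4$. Hence, for $K_5$ large,
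$$\int_{\{h_j\ne h_0\}}m\,dP\ge cwH^{\kappa-1}\ge3\varepsilon .$$
So no classifier has excess error at most $\varepsilon$ under both $\mathcal D_0$ and $\mathcal D_j$.

Take an algorithm that attains $\Lambda=\Lambda(\varepsilon)$. Consider the event that it stops within $\Lambda$ requests and its output has excess error at most $\varepsilon$ for $\mathcal D_0$. This event has probability at least $0.8$ under $\mathcal D_0$ and at most $0.1$ under $\mathcal D_j$. It is determined by the pool, the internal randomness and the first $\Lambda$ labels. By Pinsker's inequality, the Kullback–Leibler divergence between the laws of these data under $\mathcal D_0$ and $\mathcal D_j$ is at least $0.9$.

A request at $x$ contributes at most $3m(x)^2\,\mathbb I[h_j(x)\ne h_0(x)]$ to the divergence. Let $N(x)=\#\{j:h_j(x)\ne h_0(x)\}$. Applying the chain rule under $\mathcal D_0$ and averaging over $j$, we get
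$$0.9\le3\Lambda\sup_x m(x)^2N(x)/J. \tag{12}$$

If $|s|\le10\delta$, then $m(x)^2\le K(\delta H)^{\kappa-1}$. If $|s|>10\delta$ and $N(x)>0$, then (F1) gives $10\delta<s\le4HA(z)$. It also confines the relevant $a_j$ to an interval of length $w+10\delta/A(z)$. Therefore
$$\frac{N(x)}J\le\frac{4w}H\Big(2+\frac{40\delta H}{ws}\Big)\le K\Big(\frac wH+\Big(\frac\delta s\Big)^{\kappa-1}\Big).$$
In both cases,
$$m(x)^2N(x)/J\le K\big(wH^{2\kappa-3}+(\delta H)^{\kappa-1}\big)\le K\varepsilon H^{\kappa-2}.$$
Substituting in (12) proves the lemma. ■

### 4.4 Proof of Lemma 11

The algorithm runs two tests and returns $h^*$ if both pass. Otherwise it learns passively, to excess error $\varepsilon$ with confidence $0.99$. This is possible because the maps $\gamma$ are uniformly Lipschitz, so unions of cubes in a fine grid give a finite $\varepsilon/2$-cover of $\mathcal H$.

The second test combines sequential estimation on small cells (Kääriäinen, 2006; Hanneke and Yang, 2015) with Levin's dyadic sampling schedule (see Goldreich, 2017).

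Let $h_\gamma$ be the Bayes classifier and put $\psi=(2\eta-1)h^*$. The excess error of $h^*$ is $\int\max\{-\psi,0\}\,dP$. For a set $Z$ of positive probability, let $\psi_Z$ be the mean of $\psi$ on $Z$. Using fresh pool points in $Z$, we can estimate $\psi_Z$ with error less than $t$ and failure probability $\beta$ from $O(t^{-2}\log\frac1\beta)$ labels.

Since $1/(\kappa-1)>1$, the noise condition gives
$$\int_Z\frac{dP}{|\psi|}\le\int_0^\infty\min\{P(Z),Ky^{-1/(\kappa-1)}\}\,dy\le KP(Z)^{2-\kappa}. \tag{13}$$
If $h^*$ is the Bayes classifier, then $\psi>0$ almost everywhere. In that case Jensen's inequality bounds $1/\psi_Z$ by the mean of $1/\psi$ on $Z$.

**The first test.** Partition $S$ into finitely many cells $I$ of diameter at most $\delta/2$. Put
$$Z_I^\pm=\{(1\pm s)z:z\in I,\ 0<s<\delta/4\}.$$
Draw ten cells independently with probabilities $\sigma(I)$. Consider their twenty sets $Z_I^\pm$, together with $Z_{\rm in}=\{|x|<1/2\}$ and $Z_{\rm out}=\{x\in\mathcal X:|x|>3/2\}$. Let $t=c\delta^{\kappa-1}$ with $c$ small. Estimate the mean of $\psi$ on each set with error less than $t$, with overall confidence $0.99$. The test passes if every estimate is at least $t$. It uses $O(\delta^{2-2\kappa})$ labels.

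Suppose that $h^*$ is the Bayes classifier. By (13), $\mathbb E_I[1/\psi_{Z_I^\pm}]\le K\delta^{1-\kappa}$, and the means on $Z_{\rm in}$ and $Z_{\rm out}$ are bounded below by a positive constant. By Markov's inequality, all twenty-two means are at least $2t$ with probability $0.99$. The test thus passes with probability at least $0.98$.

For a general target, suppose that both means of a cell $I$ are positive. Then $h_\gamma$ takes both values within distance $\delta$ of each $z\in I$, so $\operatorname{dist}(z,\gamma(S))\le\delta$. Therefore the test passes with probability at most $0.01+2^{-10}$ unless
$$\gamma\text{ is }\delta\text{-anchored},\qquad\psi_{Z_{\rm in}}>0,\qquad\psi_{Z_{\rm out}}>0. \tag{14}$$

Let $Z=\{|s|\le U(\delta)\}$ if $U(\delta)\le1/2$, and $Z=\mathcal X$ otherwise. Then $P(Z)\le KU(\delta)$. Moreover, (14) implies that $h_\gamma=h^*$ outside $Z$.

**The second test.** If $P(Z)\le\varepsilon$, this test passes automatically. Otherwise partition $Z$ into cells by a grid of side $c\varepsilon$. Choose $c$ so that, for every $\gamma\in F^{d+1}$, the grid cubes meeting $S\cup\gamma(S)$ have total probability at most $\varepsilon/2$. Put
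$$\varepsilon'=\frac{\varepsilon}{2P(Z)},\qquad k_0=\lceil\log_2(2/\varepsilon')\rceil .$$

For each $t\in\{2^{-1},\dots,2^{-k_0}\}$, draw $n_t=\lceil20k_0t/\varepsilon'\rceil$ cells independently, with probabilities proportional to $P$. Since $t\ge\varepsilon'/4$, we have $n_t\le40k_0t/\varepsilon'$.

For each drawn cell $I$, run through $\beta=1/2,1/4,\dots,t/4$. At each stage estimate $\psi_I$ to within $\beta$, with failure probability $\varepsilon^2$.

- If the estimate exceeds $\beta$, move to the next cell.
- If it is below $-\beta$, the test fails.
- Otherwise continue to the next stage, if there is one.

The test passes if it never fails. There are $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ estimates, so for small $\varepsilon$ all are accurate with probability $0.99$. On this event, a cell with $\psi_I\le-t$ causes failure. A cell with $\psi_I>0$ does not, and the number of labels it uses is at most
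$$\frac{K\log(1/\varepsilon)}{\max\{t,\psi_I\}^2}\le\frac{K\log(1/\varepsilon)}{t\,\psi_I}. \tag{15}$$

**Correctness.** Suppose that (14) holds and that $h^*$ has excess error greater than $\varepsilon$. Then $P(Z)>\varepsilon$. On a grid cube that misses $S\cup\gamma(S)$, the function $\psi$ has constant sign almost everywhere. Hence $\mathbb E_I\max\{-\psi_I,0\}\ge\varepsilon'$. On the other hand,
$$\max\{-\psi_I,0\}\le\varepsilon'/2+\sum_t2t\,\mathbb I[\psi_I\le-t].$$
So some $t$ satisfies $\Pr(\psi_I\le-t)\ge\varepsilon'/(4k_0t)$. The second test therefore passes with probability at most $0.01+e^{-5}$. Together with the analysis of the first test, this shows that the algorithm is $\varepsilon$-correct.

**Cost.** Suppose that $h^*$ is the Bayes classifier. By (13), $\mathbb E_I[1/\psi_I]\le KP(Z)^{1-\kappa}$. The sum of the bounds (15) over the drawn cells therefore has expectation at most
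$$K\log(1/\varepsilon)\,P(Z)^{1-\kappa}\sum_t\frac{n_t}t\le K\,P(Z)^{2-\kappa}\,\varepsilon^{-1}\log^3(1/\varepsilon).$$
By Markov's inequality, the sum is at most $100$ times this quantity with probability $0.99$. So with probability at least $0.96$, both tests pass within the stated number of requests. ■

## 5. Conclusion

Smooth graphs and smooth closed surfaces have the same entropy exponent, but they behave differently in active learning. For the ball under the uniform distribution, and a large enough norm bound, both of Wang's bounds on the disagreement coefficient fail for closed surfaces. What remains depends on whether the parametrizations are entire, analytic or quasianalytic. For $1<\kappa<2$, the first two thresholds also govern the exponent of the label complexity at the ball.

Two questions remain open. For analytic classes that are not entire, we have shown that $\vartheta$ and $\lambda$ lie strictly between their extreme values, but we have not computed them. We also do not know whether the upper bounds hold uniformly over all targets of volume at least a constant, including targets that have flaps of their own.
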